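# Selecting the Shape of a Dispersed Triangulated Formation with Monotone Gradient Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar formation of $N$ agents on a triangulated Laman graph, with target distances satisfying the strict triangle inequalities, has $2^{N-2}$ targets up to rotation and translation. Every monotone gradient law makes all of them stable, and its potential cannot tell them apart. We ask whether the designer can nevertheless choose among them. For $N\ge4$ and any one target, we construct monotone laws, one for each edge, under which the configurations congruent to that target attract a set of initial conditions of asymptotic density one. Agents placed at random thus reach the chosen shape or its mirror image with probability tending to one as their initial spread grows. The same holds for infinitesimally rigid targets in $\mathbb R^n$, $n\ge2$, on a class of graphs that includes all $n$-trees with at least $n+2$ vertices. The large spread is necessary: each target of a triangulated formation has a neighborhood that it attracts under every monotone law.

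## I. Introduction

The edge lengths of a rigid graph seldom determine a single shape. Triangulated Laman graphs show this clearly. Chen, Belabbas and Başar [1], [2] proved that on these graphs, for monotone laws whose potential is an equivariant Morse function, almost every solution converges to a target. There are $2^{N-2}$ target orbits, however, since each triangle can be flipped, and their theorem does not say which one is reached.

The known remedies for this flip ambiguity change the problem. One can add edges, control signed areas or volumes [3]–[5], or exchange auxiliary variables [6]. Within the original model the ambiguity appears unavoidable, because a flip preserves every edge length and hence the potential. Regions of attraction have been estimated for given laws [7], [8]. We know of no earlier work on how large the competing basins can be relative to one another.

A flip does not preserve the Euclidean metric, so it is not a symmetry of the gradient flow. We show that this is enough to select a shape.

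The model is that of [1], in any dimension $n\ge2$. Let $G=(V,E)$ have $N$ vertices, let $x_i\in\mathbb R^n$ be the position of agent $i$, and let $d_{ij}=|x_i-x_j|$. The agents obey

$$\dot x_i=\sum_{j:\,ij\in E}f_{ij}(d_{ij})\,(x_j-x_i),\qquad f_{ij}=f_{ji}.\tag{1}$$

As [1] permits, different edges may use different laws. Ours depend on the edge and on the desired shape.

The construction stores a program in the force profiles. At very large distances, the forces funnel almost all initial conditions toward one trajectory, up to congruence. At intermediate distances, they use one agent to tow others into place. At short distances, they finish the shape.

Section II introduces the laws and a way of running several of them in succession. Section III states the results and proves the main theorem. Section IV concludes, and the Appendix contains the remaining proofs.

## II. Preliminary Results

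### A. The control laws and their basins

We describe a law $f_e$ by its *force* $F_e(d)=d f_e(d)$. The class $\mathcal U$ of monotone laws from [1] consists of the $C^1$ functions on $(0,\infty)$ whose force satisfies:

- **C1.** $F'>0$, and $F$ has a zero.
- **C2.** $\int_0^1F=-\infty$.

System (1) is the gradient flow of $\sum_e\int^{d_e}F_e$. It commutes with isometries and preserves the centroid. We therefore work in the space $X$ of configurations $p$ with centroid zero, viewed as $N\times n$ matrices with the Frobenius norm. Let $P_G\subset X$ be the set on which adjacent agents are distinct.

Write $[q]=\{qQ:Q\in O(n)\}$. The **basin** $\mathcal B(q)$ is the set of initial conditions whose solutions converge to a point of $[q]$. The configuration $q$ is *infinitesimally rigid* if the kernel of the derivative of $(d_e)_{e\in E}$ at $q$ is the tangent space of $[q]$.

For $e=ij$, let $b_e\in\mathbb R^N$ be the difference of the $i$th and $j$th coordinate vectors, and put $L_e=b_eb_e^\top$. For weights $w\ge0$, the Laplacian $L(w)=\sum w_eL_e$ has eigenvalues $0=\lambda_1(w)\le\lambda_2(w)\le\cdots$.

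The complement of $P_G$ has codimension $n\ge2$. Its union of images under a locally Lipschitz flow is therefore null. So for such a flow on $X$, or on a sphere centered at $0$ in $X$, *almost every solution stays in $P_G$*.

### B. Cable laws and moves

Fix a connected spanning subgraph $H$ of $G$. A **cable law** is a family of nonnegative, nondecreasing, locally Lipschitz forces $F_e$ that vanish near $0$, with $F_e=0$ for $e\notin H$.

Its potential $\sum_e\int_0^{d_e}F_e$ is convex on $X$, with minimum $0$. By the standard properties of convex gradient flows, *the distance between two solutions never increases, and each solution converges to a configuration at which all forces vanish.*

We say that $z\to z'$ is a **move** if some cable law has a solution from $z$ such that:

- the solution stays in $P_G$ and converges to $z'\in P_G$;
- no edge of $H$ ever becomes longer than it is in $z$.

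The law can be taken bounded, by making $F_e$ constant above $d_e(z)$.

**Lemma 1.** *Let $z^0\to z^1\to\cdots\to z^k$ be moves with laws $F^1,\dots,F^k$, and let $K\subset P_G$ be the compact union of their paths and endpoints. For every $\delta>0$ there are arbitrarily small $\varepsilon_2,\dots,\varepsilon_k>0$ and a time $t_*$ with the following property. The solution of $F=F^1+\sum_{j\ge2}\varepsilon_jF^j$ from $z^0$ stays within $\delta$ of $K$ on $[0,t_*]$, and is within $\delta$ of $z^k$ at time $t_*$. Moreover, $F_e$ vanishes on $[0,d_e(z^k)]$.*

*Proof.* The force $F^j_e$ vanishes on $[0,d_e(z^j)]$, and for $e\in H$ no later move exceeds that length. This gives the last assertion.

For the rest, suppose that $\tilde F$ and $t_*$ work for the first $j$ moves with tolerance $\delta/3$. The law $\tilde F$ vanishes along move $j+1$. That move, slowed by a factor $\varepsilon$, is thus a solution of $\tilde F+\varepsilon F^{j+1}$. For small $\varepsilon$, the added term changes the solution from $z^0$ by less than $\delta/3$ up to time $t_*$. From then on the solution stays within $2\delta/3$ of the slowed move, which converges to $z^{j+1}$. ∎

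## III. Hubs, Funnels and the Selection of a Target

### A. Triangulated Laman graphs and hubs

An *$n$-tree* is built from an $n$-clique by repeatedly joining a new vertex to an existing $n$-clique. The triangulated Laman graphs are the $2$-trees. If their target distances satisfy the strict triangle inequalities, then all their targets in the plane are infinitesimally rigid [2, Proposition 1].

A **hub** of $G$ is a vertex $r$ with distinct neighbors $a_0,a_1,\dots,a_n$ such that $a_1,\dots,a_n$ are pairwise adjacent and $G-\{a_0,\dots,a_n\}$ is connected.

**Lemma 2.** *Every $n$-tree with $N\ge n+2$ has a hub.*

The proof is in the Appendix. Hubs survive the addition of edges, and every $(n+2)$-connected graph containing an $(n+1)$-clique has one. The main result is the following.

**Theorem 3.** *Let $n\ge2$, let $G$ have a hub, and let $q\in P_G$ be infinitesimally rigid. There are laws $f_e\in\mathcal U$ with $f_e(d_e(q))=0$ such that, for almost every $p$,*

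$$Rp\in\mathcal B(q)\quad\text{for all }R\ge R_0(p).$$

*In particular, this holds for every planar target of a triangulated Laman graph with $N\ge4$ whose target distances satisfy the strict triangle inequalities.*

If $p$ is random with a density, it follows that $\Pr(Rp\in\mathcal B(q))\to1$ as $R\to\infty$. Taking $p$ uniform in a ball shows that $\mathcal B(q)$ has asymptotic density one. Thus all other targets, and any undesired stable equilibria, share a set of density zero. The mirror image of $q$ cannot be excluded, because (1) commutes with reflections.

The limit $R\to\infty$ cannot be dropped either.

**Theorem 4.** *Let $q\in P_G$ be infinitesimally rigid, with linearly independent gradients $\nabla d_e(q)$, $e\in E$. There is $\delta>0$, depending only on $G$ and $q$, such that $\mathcal B(q)$ contains the ball of radius $\delta$ about $q$ for every choice of $f_e\in\mathcal U$ with $f_e(d_e(q))=0$.*

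Theorem 4 applies to every target in the last sentence of Theorem 3. For a fixed initial distribution with positive density, the probability of reaching a wrong shape is therefore bounded below uniformly over all monotone laws. We prove Theorem 4 in the Appendix.

For the rest of this section, fix a hub and put $\bar d_e=d_e(q)$. Let $T$ be a spanning tree of $G-\{a_0,\dots,a_n\}$ rooted at $r$. List its other vertices as $v_1,\dots,v_m$, with parents before children; $m=0$ is allowed. Let $H_0$ be $T$ together with the edge $ra_0$. Let $H$ be $H_0$ together with the clique on $r,a_1,\dots,a_n$.

### B. The funnel

Call $p^*\in P_G$ **radial** if:

- $|x_r|=1$;
- all vertices of $H_0$ lie on the ray from $0$ through $x_r$, each beyond its parent;
- $x_r,x_{a_1},\dots,x_{a_n}$ are affinely independent.

**Lemma 5.** *If $p^*$ is radial, there are positive weights $\omega$ on $H$ with $L(\omega)p^*=p^*$ and $\lambda_2(\omega)=\dots=\lambda_{n+1}(\omega)=1<\lambda_{n+2}(\omega)$.*

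*Proof.* Put $s_v=|x_v|$ for $v\in H_0$. Give the edge from $v$ to its parent $\pi$ the weight $\sum_w s_w/(s_v-s_\pi)$, where $w$ ranges over $v$ and its descendants. Put $\mu_r=\sum_{v\in H_0}s_v$ and $\mu_{a_i}=1$ for $i\ge1$, and let $\bar\mu=\mu_r+n$. Give the clique edge $ij$ the weight $\mu_i\mu_j/\bar\mu$.

The Laplacian of $H_0$ maps $s$ to the vector with entries $s_v$ for $v\ne r$ and $1-\mu_r$ at $r$. Expanding squares then gives, for $y\in\mathbb R^N$,

$$y^\top(L(\omega)-I)y=\sum_{ij\in H_0}\omega_{ij}s_is_j\Big(\frac{y_i}{s_i}-\frac{y_j}{s_j}\Big)^2-\frac1{\bar\mu}\Big(\mu_ry_r+\sum_{i\ge1}y_{a_i}\Big)^2 .$$

The $N-n$ linear forms being squared are independent, and they vanish on the columns of $p^*$. So $L(\omega)-I$ has exactly one negative eigenvalue, and its kernel is the $n$-dimensional column space of $p^*$. ∎

**Proposition 6.** *Let $p^*$ be radial. There is a $C^1$ cable law $F^1$ realizing a move $3p^*\to p^*$, with the following property. For each $\delta>0$ there is $\eta>0$ such that, if laws in $\mathcal U$ satisfy*

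$$|F_e(d)-F_e^1(d)|\le\eta\qquad(e\in E,\ d\ge d_e(p^*)),\tag{2}$$

*then for almost every $p$ and all $R\ge R_0(p)$, the solution from $Rp$ comes within $\delta$ of $[3p^*]$.*

The proof uses the duality between $\lambda_2$ and variance maximization [9], and the familiar optimality of rank-deficient second-order critical points [10].

*Proof.* Write $d_e^*=d_e(p^*)$. For rational $\gamma>0$ define

$$\Phi(p)=\sum_{e\in H}\frac{\omega_e{d_e^*}^2}{2+\gamma}\Big(\frac{d_e}{d_e^*}\Big)^{2+\gamma},\qquad \omega_e(p)=\omega_e\Big(\frac{d_e}{d_e^*}\Big)^{\gamma}.$$

Then $\Phi$ is $C^2$ and $\nabla\Phi(p)=L(\omega(p))p$. Let $\Sigma\subset X$ be the sphere $|p|=|p^*|$.

*Step 1: the minimizers on $\Sigma$.* Each summand is strictly convex in $d_e^2$. For $p,\tilde p\in\Sigma$ this gives

$$\Phi(\tilde p)-\Phi(p)\ge\tfrac12\langle\tilde p,L(\omega(p))\tilde p\rangle-\tfrac12\langle p,L(\omega(p))p\rangle.\tag{3}$$

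Taking $p=p^*$ shows that $p^*$ is a minimizer. Any other minimizer has the same edge lengths on $H$, and has the form $p^*A$ by Lemma 5. Since $H$ contains a nondegenerate simplex, $A$ is orthogonal. So the set of minimizers is $[p^*]$.

A critical point $p$ of $\Phi|_\Sigma$ satisfies $L(\omega(p))p=\lambda p$, with $\lambda=\Phi(p)/\Phi(p^*)\ge1$. By (3), it is a minimizer whenever $\lambda\le\lambda_2(\omega(p))$.

*Step 2: for small $\gamma$, all other critical points are strict saddles.* Consider a sequence $\gamma\to0$ and critical points $p$ at which the Hessian of $\Phi|_\Sigma$ is positive semidefinite. The vector $p$ is an eigenvector of $\nabla^2\Phi(p)$ with eigenvalue $(1+\gamma)\lambda$. Hence, for all $y\in X$,

$$\lambda|y|^2\le\langle y,\nabla^2\Phi(p)y\rangle\le(1+\gamma)\langle y,L(\omega(p))y\rangle.\tag{4}$$

Lengths are bounded on $\Sigma$, so along a subsequence $\omega(p)\to\omega'\le\omega$. By (4), $\lambda_2(\omega')\ge1$. Therefore

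$$|p^*|^2\le\sum\omega'_e{d_e^*}^2\le\sum\omega_e{d_e^*}^2=|p^*|^2.$$

This forces $\omega'=\omega$, and then $\lambda\to1$. So eventually $\lambda<\lambda_{n+2}(\omega(p))$.

If $p$ has rank $n$, then $\lambda$ is a positive eigenvalue of multiplicity at least $n$, and it must equal $\lambda_2(\omega(p))$. If $p$ has smaller rank, take the rows of $y$ orthogonal to those of $p$. The middle term of (4) then equals $\langle y,L(\omega(p))y\rangle$, which gives $\lambda\le\lambda_2(\omega(p))$. In both cases $p\in[p^*]$. This proves the claim, and we fix such a $\gamma$.

Every gradient trajectory of a $C^2$ semialgebraic function on a sphere converges to one critical point [11]. The points that a $C^1$ diffeomorphism sends to fixed points with an expanding eigenvalue form a null set [12]. Applying this to the time-one map, we find that almost every gradient trajectory on $\Sigma$ converges to $[p^*]$, and does so within $P_G$.

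*Step 3: the law.* Choose a nondecreasing $C^1$ function $h$ that vanishes exactly on $[0,1]$ and satisfies $h(s)=s^{1+\gamma}$ for $s\ge2$. Put $F^1_e(d)=\omega_ed_e^*\,h(d/d_e^*)$ for $e\in H$. The solution from $3p^*$ is $s(t)p^*$ with $\dot s=-h(s)$, so $3p^*\to p^*$ is a move.

Now assume (2). Write $p=\rho\xi$ with $\xi\in\Sigma$, and use the time variable $\int\rho^\gamma dt$. While $d_e\ge2d_e^*$ for all $e\in E$ and $\rho\ge 1$, we have

$$\xi'=-\nabla_\Sigma\Phi(\xi)+O(\eta/\rho),\qquad(\log\rho)'=-\frac{\Phi(\xi)}{\Phi(p^*)}+O(\eta/\rho).\tag{5}$$

Choose $\theta>0$ so that every $\xi$ with $\Phi(\xi)\le\Phi(p^*)+2\theta$ lies within $\delta/3$ of $[p^*]$ and satisfies $d_e(\xi)>\frac23d_e^*$ for all $e\in E$.

For almost every $\xi(0)$, the unperturbed trajectory enters $\{\Phi<\Phi(p^*)+\theta\}$ in finite time, within $P_G$. If $\rho(0)$ is large enough, the solution of (5) does too, with $\rho>3$.

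From then on, $(\log\rho)'\le-\frac12$ for small $\eta$, and $\Phi(\xi)'\le C\eta/\rho$. Here $C$ does not depend on the initial condition. So $\Phi(\xi)$ gains at most $C\eta$ before $\rho$ reaches $3$. It suffices to take $C\eta<\theta$. ∎

### C. The last moves

Let $\Psi$ be the potential of the forces $1-\bar d_e/d$, $e\in E$. By infinitesimal rigidity, its Hessian is positive definite on the normal spaces of $[q]$. So there are $c>0$ and a neighborhood $\mathcal N=\{p:\operatorname{dist}(p,[q])<\delta_0\}\subset P_G$ on which

$$\langle\nabla\Psi(p),p-q'\rangle\ge c|p-q'|^2,\tag{6}$$

where $q'$ is the point of $[q]$ nearest to $p$. Let $W$ be the set of $p\in\mathcal N$ with $d_e(p)>\bar d_e$ for all $e\in E$. It is open, and it contains slight dilations of $q$.

**Proposition 7.** *There is a nonempty open set $Z\subset P_G$ such that each $z\in Z$ is joined to $W$ by a finite chain of moves, and has $x_r$ in the interior of the simplex $x_{a_0},\dots,x_{a_n}$.*

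*Proof.* We work backward from $W$. For $e\in H$, the map $I+\kappa L_e$ pushes the ends of $e$ apart and fixes all other agents. Let $p\in P_G$ and let $\kappa$ be large. Then $\tilde p=(I+\kappa L_e)p$ lies in $P_G$, and every edge meeting $e$ is longer in $\tilde p$ than in $p$.

Lengths are convex along segments. So if the segment $[p,\tilde p]$ lies in $P_G$, then $\tilde p\to p$ is a move, realized by the single force $F_e(d)=(d-d_e(p))_+$.

Choose $p\in W$ with the agents $r,a_0,\dots,a_n$ in general position. Let $\nu$ be their affine dependence, so $\sum\nu_i=0$, $\sum\nu_ix_i=0$, and all $\nu_i\ne0$. For an edge $e$ between two of these agents, the map above replaces $\nu$ by $(I+\kappa L_e)^{-1}\nu$. As $\kappa\to\infty$, this operation tends to averaging the two entries of $\nu$ on $e$.

We claim that finitely many averagings along edges of $H$ give $\nu_r<0<\nu_{a_i}$ for all $i$, up to a common sign. Repeated averaging over a connected set of vertices converges to the mean over that set, and the desired inequalities are strict. So we may use such means as steps.

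First average over all of these vertices except $a_1$. After scaling, $\nu_{a_1}=-(n+1)$ and all other entries equal $1$.

- If $n\ge3$, average over $ra_1$ and then over $\{a_1,\dots,a_n\}$. This gives $\nu_r=-n/2$, $\nu_{a_0}=1$, and $\nu_{a_i}=\frac12-\frac1n$ for $i\ge1$.
- If $n=2$, average over $ra_1,\ ra_0,\ ra_2,\ ra_0,\ ra_1,\ a_1a_2$, in that order. This takes $(\nu_r,\nu_{a_0},\nu_{a_1},\nu_{a_2})$ from $(1,1,-3,1)$ to $(-\frac38,\frac14,\frac1{16},\frac1{16})$.

This proves the claim. Apply the corresponding maps $I+\kappa L_e$ to $p$, choosing each $\kappa$ large in turn. The $n+2$ agents still span $\mathbb R^n$ affinely, so the signs of $\nu$ place $x_r$ inside the simplex.

With the values of $\kappa$ fixed, this conclusion and the length inequalities hold on a neighborhood of $p$. The segments lie in $P_G$ for an open set of $p$ of full measure, since each collision confines $p$ to a one-parameter family of subspaces of codimension $n$. Let $Z$ be the image of the resulting open subset of $W$. ∎

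### D. Steering with the hub

We first treat the position of $r$ as an input and let the other agents of $T$ follow it.

**Lemma 8.** *Let $z\in X$ and let $u_0$ be a unit vector. There are a cable law on $T$ and initial positions, with $x_r=u_0$ and $v_1,\dots,v_m$ at distinct points of the ray through $u_0$, each beyond its parent, such that the following holds. For every $\delta>0$, some smooth input $x_r(t)$ and some time $t_1$ satisfy:*

1. *each edge length in $T$ has negative derivative at $t=0$, and is below its initial value for $t>0$;*
2. *for $t\ge t_1$, all agents of $T$ are at rest within $\delta$ of their positions in $z$.*

*Proof.* Assume $m\ge1$, the other case being trivial. Put $\rho=1+\max_i|z_i|$, $B=m^2+1$ and $C_0=0$, and define

$$D_k=2\rho+3C_{k-1}+1,\qquad C_k=C_{k-1}+D_k+B.$$

The edge from $v_k$ to its parent gets the force $c_k(d-D_k)_+$, where $c_k\ge1$ is the sum of the depths of $v_k$ and its descendants. Its initial length is $D_k+B$. The initial positions are distinct because $D_k>C_{k-1}$.

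*Waiting.* While $r$ rests, direct substitution shows that the agents stay on the ray and that these lengths equal $D_k+Be^{-t}$. Wait until the potential $\mathcal E$ of the law is below $m^3/2$.

*Lengths stay bounded.* From now on keep $|\dot x_r|\le1$. Let $\upsilon^2=\sum_k|\dot x_{v_k}|^2$. The force in an edge is the norm of the sum of the velocities below it, so $\mathcal E\le m^2\upsilon^2/2$. Also,

$$\dot{\mathcal E}=-\upsilon^2+\Big\langle\sum_k\dot x_{v_k},\dot x_r\Big\rangle\le-\upsilon^2+\sqrt m\,\upsilon .$$

This is negative when $\mathcal E>m^3/2$. Hence $\mathcal E\le m^3/2$ persists. The $k$th edge therefore stays shorter than $D_k+B$, which gives assertion 1, and $|x_{v_k}-x_r|<C_k$.

*Placing the agents.* We place $v_m,\dots,v_1$ in that order. Suppose that $v_{k+1},\dots,v_m$ are at their positions in $z$ and that $|x_r|\le\rho$. For $y$ in the closed ball of radius $C_k+1$ about $z_{v_k}$, use the following input. Move $r$ uniformly to $y$ in time $2\rho+C_k$. Then let it pursue $v_k$ by

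$$\dot x_r=(x_{v_k}-x_r)/C_k$$

for a time $C_k\log C_k$.

Suppose for the moment that the edges above $v_{k+1},\dots,v_m$ stay slack. Then $v_k$ moves only toward its parent, and only when that parent is farther away than $D_k$. The parent is within $C_{k-1}<D_k$ of $r$. Hence $\langle\dot x_{v_k},x_r-x_{v_k}\rangle\ge0$, and during the pursuit

$$|x_{v_k}-x_r|\le C_ke^{-t/C_k}.$$

So $r$ travels at most $C_k$ during the pursuit and ends within $1$ of $v_k$. Throughout, $r,v_1,\dots,v_k$ remain within $\rho+3C_k$ of the origin. Since $D_{k+1}>2\rho+3C_k$, the later edges do stay slack, and the placed agents do not move.

The final position $\chi(y)$ of $v_k$ is continuous in $y$ and satisfies $|\chi(y)-y|\le C_k+1$. Brouwer's theorem, applied to $y\mapsto y-\chi(y)+z_{v_k}$, gives a $y$ with $\chi(y)=z_{v_k}$. Then $|x_r|\le\rho$ again, and the induction continues.

Finally, move $r$ straight to $z_r$. All edges are strictly slack during this motion. Mollifying the input preserves the initial wait and the speed bound, and changes the final positions arbitrarily little. ∎

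We now make the edges $ra_i$ generate this input.

**Proposition 9.** *There are a radial $p^*$ and a cable law whose solution from $p^*$ converges to a point of $Z$. Along this solution, each edge length in $H$ has negative derivative at $t=0$ and is below its initial value for all $t\in(0,\infty]$.*

*Proof.* Fix $z\in Z$, and write $z_{a_i}=z_r+\ell_iu_i$ with $\ell_i>0$ and $|u_i|=1$. By Proposition 7, $u_1,\dots,u_n$ form a basis, and $\sum_{i=0}^n\alpha_iu_i=0$ for some $\alpha_i>0$.

Apply Lemma 8 with a small $\delta$, and let $g(t)=\dot x_r+\sum_k\dot x_{v_k}$. This function is Lipschitz and vanishes for $t\ge t_1$.

For a large number $S$, start $a_i$ at $S\alpha_iu_i$ for $i\ge1$. Start $a_0$ at the point that makes the centroid zero. That point is $(S\alpha_0-O(1))u_0$, so the initial configuration $p^*$ is radial.

Let $\hat u_i$ be the current unit vector from $r$ to $a_i$. For $\hat u$ near $u$, there are smooth coefficients $\alpha_i(\hat u)>0$, with $\alpha_i(u)=\alpha_i$, and smooth coefficients $\beta_i(\hat u,g)$, linear in $g$, such that

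$$\sum\alpha_i(\hat u)\hat u_i=0,\qquad\sum\beta_i(\hat u,g)\hat u_i=g.$$

Define the motion of $a_i$ by

$$\dot x_{a_i}=-\tau_i\hat u_i,\qquad\tau_i=M(t)\,\alpha_i(\hat u)+\beta_i(\hat u,g(t)).$$

Since $\sum\tau_i\hat u_i=g$, the forces $\tau_i$ on the edges $ra_i$, together with the law on $T$, give $r$ exactly its prescribed velocity. The edges $a_ia_j$ carry no force.

*On $[0,t_1]$.* Take $M(t)=M_0(t_1+1-t)$. Choose $M_0$ large compared with $\sup|g|$, $\sup|\dot x_r|$ and the Lipschitz constant of $g$. Then take $S$ large. All displacements are bounded independently of $S$, so $\hat u-u$ and $d\hat u/dt$ are $O(1/S)$. Consequently $\tau_i$ is positive and decreasing, and

$$\dot d_{ra_i}=-\tau_i-\langle\hat u_i,\dot x_r\rangle$$

is negative and bounded away from zero. For distinct $i,j\ge1$, we also have

$$\dot d_{a_ia_j}=-M|\alpha_iu_i-\alpha_ju_j|+O(\sup|g|)+o(1)<0,$$

where $o(1)$ refers to $S\to\infty$.

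*After $t_1$.* Now $T$ is at rest and $\hat u$ is constant. Let $M$ decay exponentially from $M_0$, at the rate that makes $d_{ra_0}$ tend to $\ell_0$. Then $\tau_i$ is an affine function of $d_{ra_i}$.

Write the limiting position of $a_i$ as $x_r+\ell_i'\hat u_i$. The centroid is conserved, so

$$\sum\ell_i'\hat u_i=-(n+2)x_r-\sum_kx_{v_k}.$$

The same identity holds for $z$. Since $\ell_0'=\ell_0$ and $u_1,\dots,u_n$ form a basis, $\ell'_i$ is as close to $\ell_i$ as we wish when $\delta$ is small and $S$ is large. So all $\ell_i'$ are positive and the limit lies in $Z$.

During this phase the configuration moves along a segment. Hence $d_{a_ia_j}$ is at most the larger of its values at the two ends, and both are below its initial value.

It remains to define $F_{ra_i}(d_{ra_i}(t))=\tau_i(t)$, extended by zero below this range of lengths and by a constant above it. This force is nondecreasing and Lipschitz. The path we constructed is the solution of the resulting cable law. ∎

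That solution might pass through a collision. We remove this possibility by perturbing its starting point. The Lie algebra computation below is of the kind used in [13].

**Corollary 10.** *The configuration $p^*$ is joined to $W$ by a finite chain of moves.*

*Proof.* Start the law of Proposition 9 at a point $p'$ near $p^*$. The edge lengths in $H$ still decrease on a fixed initial time interval. Afterward they remain below their initial values, and the limit remains in $Z$, because solutions do not separate. For almost every such $p'$, the solution stays in $P_G$ and so gives a move. By Proposition 7, it now suffices to join $p^*$ by moves to a set of positive measure arbitrarily near it.

Consider the vector fields $-L(w)p$, with $w$ near the weights $\omega$ of Lemma 5. Near $p^*$, they make every edge length in $H$ decrease at a positive rate. Any short arc $p(t)$, $0\le t\le t_0$, of such a field is a move. Indeed, the forces $F_e(d_e(t))=(t_0-t)w_ed_e(t)$, extended as above, traverse it after a change of time.

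These fields span the fields $L_ep$, $e\in H$. We claim that the $L_e$ generate the Lie algebra $\mathfrak{gl}(\mathbf 1^\perp)$. Grow a spanning tree of $H$, and suppose that $\mathfrak{gl}(Y)$ has been generated, where $Y$ is the span of the vectors $b_e$ used so far. The next edge has $b_e=y+y'$ with $0\ne y\in Y$ and $0\ne y'\perp Y$. Bracketing $L_e$ with the orthogonal projection onto $Y$ separates its components $yy'^\top$, $y'y^\top$ and $yy^\top+y'y'^\top$. Together with $\mathfrak{gl}(Y)$, these generate $\mathfrak{gl}(Y+\mathbb Ry')$. This proves the claim.

Since $p^*$ has rank $n$, the brackets of our fields span $X$ at $p^*$. Krener's theorem [14] states that under this rank condition, the points reachable by finitely many forward arcs of arbitrarily small total duration contain an open set. ∎

### E. Proof of the main theorem

Proposition 6 and Corollary 10 give a chain

$$3p^*=z^0\to z^1=p^*\to\cdots\to z^k\in W,$$

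with laws $F^1,\dots,F^k$. We take all but $F^1$ to be bounded. Let $K$ be as in Lemma 1. Choose $\delta$ so that the closed $3\delta$-neighborhood of $K$ lies in $P_G$, and the $3\delta$-ball about $z^k$ lies in $\mathcal N$. Let $\eta$ be given by Proposition 6.

Apply Lemma 1 with coefficients so small that $\sum_{j\ge2}\varepsilon_jF_e^j\le\eta/2$. Every solution of the combined law that starts within $\delta$ of $z^0$ then stays within $2\delta$ of $K$ until time $t_*$. At that time it is within $2\delta$ of $z^k$.

For $\varepsilon>0$, let $\hat F_e^j(d)$ be the average of $F^j_e$ over $[d-\varepsilon,d]$, with $F_e^j=0$ on the negative axis. For all $e\in E$ define

$$F_e(d)=F_e^1(d)+\sum_{j\ge2}\varepsilon_j\hat F_e^j(d)+\varepsilon\Big(1-\frac{\bar d_e}{d}\Big).\tag{7}$$

The first two terms form a $C^1$ cable law. It vanishes on $[0,\bar d_e]$, because $z^k\in W$. So (7) satisfies C1 and C2, with its zero at $\bar d_e$.

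For small $\varepsilon$, condition (2) holds, and the solutions just described change by less than $\delta$ up to time $t_*$. By Proposition 6 and invariance under $O(n)$, for almost every $p$ and all large $R$ the solution from $Rp$ enters $\mathcal N$.

Let $\Phi_0$ be the potential of the cable part of (7). It is convex and is minimized at every $q'\in[q]$, so $\langle\nabla\Phi_0(p),p-q'\rangle\ge0$. Together with (6), this gives on $\mathcal N$

$$\frac{d}{dt}\operatorname{dist}(p,[q])^2\le-2\varepsilon c\,\operatorname{dist}(p,[q])^2.$$

The solution therefore stays in $\mathcal N$ and approaches $[q]$ exponentially. Its speed decays exponentially too, so it converges to a point of $[q]$. The last sentence of Theorem 3 follows from Lemma 2. ∎

## IV. Conclusions

The targets of a triangulated formation are indistinguishable to the potential, and each keeps a neighborhood that no monotone law can take from it. Yet any one of them, together with its mirror image, can be made to attract a set of density one, with no additional sensing, memory or communication.

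The result is one of existence. The laws use widely separated gains, and we give no bound on these gains or on $R_0$. We also leave open whether Theorem 3 extends to rigid graphs without a hub, such as $K_{3,3}$ in the plane.

## Appendix

### A. Proof of Lemma 2

Let $Q_v$ be the clique to which the added vertex $v$ was joined. We use the standard fact that an $n$-tree stays connected when fewer than $n$ vertices are deleted.

Suppose first that every $Q_v$ is the initial clique. Choose $r$ in it, let $a_2,\dots,a_n$ be its other vertices, and let $a_0,a_1$ be two added vertices. This is a hub, since $r$ is adjacent to every other vertex.

Otherwise, whenever $Q_v$ is not the initial clique, call $v$ a child of the most recently added vertex of $Q_v$. By induction, every later neighbor of an added vertex is one of its descendants.

Let $y$ be the last vertex that has a child. Its children have no later neighbors, so deleting them leaves an $n$-tree $G'$. Deleting $y$ as well leaves an $n$-tree $G''$. Choose a child $a$ of $y$. Then $Q_a=\{y\}\cup(Q_y\setminus\{s\})$ for some $s\in Q_y$.

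- If $y$ has another child, call it $a_0$. Take $r=y$ and $\{a_1,\dots,a_n\}=\{a\}\cup(Q_y\setminus\{s\})$. What remains is $G'$ minus $n-1$ vertices, together with any other children, which are adjacent to $y$.
- If $a$ is the only child, take $r\in Q_y\setminus\{s\}$, $a_0=s$, and $\{a_1,\dots,a_n\}=\{a,y\}\cup(Q_y\setminus\{r,s\})$. What remains is $G''$ minus $n-1$ vertices.

In both cases the remainder is connected. ∎

### B. Proof of Theorem 4

We need a forced, continuous-time analogue of the finite-length theorem for products of projections [15]. In this subsection, $\|\cdot\|$ denotes the $\ell^1$ norm.

**Lemma 11.** *For every positive definite $k\times k$ matrix $A$ there is a constant $C$ with the following property. Suppose that on a compact interval starting at $0$, the function $\zeta$ is absolutely continuous, $\tau$ and $g$ are integrable, $\dot\zeta=-A\tau+g$, and $\tau_i\zeta_i\ge0$ for all $i$. Then*

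$$\int\|\tau\|\le C\Big(\|\zeta(0)\|+\int\|g\|\Big).$$

*Proof.* We use induction on $k$, the case $k=0$ being empty. Let $C'\ge1$ be valid for all proper principal submatrices, and put $\theta=1/(2kC')$. The constants $c_i$ below depend only on $A$.

Put $\hat g=\|g\|+\varepsilon$, where $\varepsilon>0$ tends to $0$ at the end. Rescale time so that $\|\tau\|+\hat g=1$. It then suffices to bound the length of the time interval. Let $\varrho=(\zeta^\top A^{-1}\zeta)^{1/2}$. For some $c_1\ge1$ we have $\|\dot\zeta\|\le c_1$ and, where $\zeta\ne0$,

$$\dot\varrho\le-\sum_i|\tau_i||\zeta_i|/\varrho+c_1\hat g.\tag{8}$$

Fix $t$ with $\zeta(t)\ne0$. Consider the $k+1$ numbers

$$\ell=\frac{\max_i|\zeta_i(t)|}{2c_1}\Big(\frac{\theta}{2c_1}\Big)^j,\qquad j=0,\dots,k.$$

The corresponding intervals $(\theta\ell,2c_1\ell)$ are disjoint, so one of them contains no $|\zeta_i(t)|$. Fix that $\ell$, which is comparable to $\varrho(t)$. Let $J$ be the set of indices with $|\zeta_i(t)|\le\theta\ell$. It is a proper subset.

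Suppose that $[t,t+\ell]$ lies in the time interval. On it, the coordinates outside $J$ have modulus at least $c_1\ell$, and $\varrho\le c_2\ell$. With integrals taken over $[t,t+\ell]$, (8) and the induction hypothesis give

$$\int\|\tau_{J^c}\|\le c_3\Big(\varrho(t)-\varrho(t+\ell)+c_1\int\hat g\Big),\qquad\int\|\tau_J\|\le\frac\ell2+c_4\int\big(\|\tau_{J^c}\|+\hat g\big).$$

Since $\ell=\int(\|\tau_J\|+\|\tau_{J^c}\|+\hat g)$, it follows that

$$\ell\le c_5\big(\varrho(t)-\varrho(t+\ell)\big)+c_6\int\hat g.$$

Take a compact interval $[t',t'']$ on which $\zeta\ne0$, and take such steps consecutively from $t'$. Finitely many fit. The remainder is shorter than the next step, which by (8) is at most a constant times $\varrho(t')+\int\hat g$. Summing gives

$$t''-t'\le c_7\Big(\varrho(t')+\int_{t'}^{t''}\hat g\Big).$$

Now sum over the components of $\{\zeta\ne0\}$. Each starts at time $0$ or at a zero of $\varrho$. Almost everywhere on $\{\zeta=0\}$ we have $A\tau=g$, so this set has measure at most $c_8\int\hat g$. ∎

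To prove Theorem 4, put $\zeta_e=d_e-d_e(q)$ and $\tau_e=F_e(d_e)$. By C1, $\tau_e\zeta_e\ge0$. Moreover $\dot\zeta=-A(p)\tau$, where $A(p)$ is the Gram matrix of the gradients $\nabla d_e(p)$. Let $C$ be the constant of Lemma 11 for the positive definite matrix $A(q)$.

Choose a closed ball about $q$ in $P_G$ on which $A(p)-A(q)$ has $\ell^1$ operator norm at most $1/(2C)$. By infinitesimal rigidity, we may also assume that every configuration in the ball with $\zeta=0$ lies in $[q]$.

As long as the solution stays in this ball, Lemma 11 with $g=(A(q)-A(p))\tau$ gives

$$\int\|\tau\|\le2C\|\zeta(0)\|.$$

Since $|\dot p|\le\sqrt2\,\|\tau\|$, the path has length at most $2\sqrt2\,C\|\zeta(0)\|$, whatever the laws are. A solution starting close enough to $q$ therefore never leaves the ball, and it converges. At its limit $\tau=0$, so $\zeta=0$ and the limit lies in $[q]$. ∎
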